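# Instrumental Variable Estimation with Data Missing Not at Random: Collapsibility and the Minimax Exponent under Logistic Nonresponse with Bounded Hidden Bias

Claude

*Autonomous unpublished manuscript*

*Abstract:* An instrumental variable (IV) identifies the law of an outcome missing not at random if the instrument and the outcome act additively on the log odds of response. This assumption is generally lost when the outcome is coarsened, or when response also depends on an unmeasured variable. We first show that, for finitely supported variables and a relevant instrument, an identified model that survives recoding of both outcome and instrument must have an explicit form indexed by one constant. The additive and multiplicative IV models are special cases.

We then study the logistic model in which, given covariates, the instrument has an unknown additive effect, while the outcome and unmeasured variables together change the odds of response by a factor of at most $\Gamma$. We prove that the complete-case mean of a bounded outcome, as a function of the propensity score $p$, extends to a bounded analytic function on the ellipse $|p|+|1-p|<(\Gamma+1)/(\Gamma-1)$, and in general to no larger domain. Suppose that the propensity score and the instrument law are known, and that given covariates the propensity score has a density bounded below on $[a,b]\subset(0,1)$. A weighted estimator of the population mean then has root mean squared error $O(n^{-\omega/2})$, where $\omega\in(0,1)$ is a harmonic measure determined by $a$, $b$ and $\Gamma$. It needs no further model for selection bias, no outcome model and no smoothness assumption. With a continuous covariate and propensities confined to $[a,b]$, this rate is minimax up to a logarithmic factor. The lower bound holds even for a binary outcome with no unmeasured variables and a known selection bias function.

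*Key words and phrases:* Collapsibility, Hidden bias, Instrumental variable, Minimax rate, Missing not at random.

## 1. Introduction

People who decline a survey question or a medical test often do so for reasons related to the answer. The outcome is then missing not at random (MNAR), and adjustment for recorded covariates does not remove the bias. Since Heckman (1979), a standard remedy has been an instrumental variable (IV), such as a randomly assigned interviewer or incentive, which changes the chance of response and is independent of the outcome. An IV alone generally yields only bounds, so a further restriction is needed. Tchetgen Tchetgen and Wirth (2017) assumed homogeneous selection bias. Sun et al. (2018) showed that it suffices for the instrument and the outcome to enter the log odds of response additively. They constructed weighted, regression and doubly robust estimators, each of which requires a correct parametric model for the selection bias function.

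The separable logistic assumption depends on which variables happen to be recorded. Refusal of an HIV test plausibly depends on perceived risk and earlier test results, of which serostatus is an imperfect summary. A mixture of logistic curves is generally not logistic. Additivity given the actual causes of refusal therefore does not imply additivity given serostatus. Two questions follow: which identifying assumptions are free of this defect, and what can be learned when logistic additivity holds only given unmeasured variables?

Existing work gives partial answers. Identification with unmeasured variables is available if they do not interact with the instrument on the additive scale (Wang and Tchetgen Tchetgen, 2018) or the multiplicative scale (Zhang et al., 2025). Goff (2024) characterizes the treatment effects that restrictions on selection types identify without restrictions on outcomes. Sensitivity analysis limits the strength of hidden bias and reports an interval (Rosenbaum, 2002), which an IV can shorten (Olivas-Martinez and Tchetgen Tchetgen, 2026). Arellano and Bonhomme (2017) obtain point identification from a continuous instrument by assuming an analytic copula. As Chernozhukov, Fernández-Val and Luo (2018) point out, this need not lead to estimability, because analytic continuation is ill conditioned.

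In this paper we address both questions. Result 3.1 determines the form of all identified models, for finitely supported variables, that survive recoding. Result 3.2 is our main structural result. It shows that logistic additivity together with Rosenbaum's bound $\Gamma$ forces the complete-case mean to be a bounded analytic function of the propensity score on an explicit ellipse. Propositions 1 and 4 turn this into upper and lower bounds on the risk of estimating a bounded mean. For a known propensity score and a randomized instrument, and with a continuous covariate on which no smoothness is imposed, the bounds match up to a logarithmic factor. Thus, under logistic additivity, a continuous instrument replaces a sensitivity interval by a point estimate that converges at a polynomial rate. This holds for every finite $\Gamma$, and the response rate need not approach one.

Several tools are borrowed. That consistency under marginalization forces linearity is familiar from opinion pooling (McConway, 1981). The proof of Result 3.2 is related to the univalence of Stieltjes transforms (Thale, 1956). Power laws for continuing a function that is assumed bounded and analytic are classical (see Demanet and Townsend, 2019; Trefethen, 2020), and Polyanskiy and Wu (2019) use them for other mixture functionals. Our weights follow the minimax linear approach of Donoho (1994), and our lower bound uses the random partition argument of Robins and Ritov (1997). Proofs are in the Supplemental Appendix.

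## 2. Notation and Assumptions

We observe $n$ independent copies of $(X,Z,R,RY)$, where $X$ is a vector of covariates, $Z$ is the instrument and $R$ indicates that the outcome $Y$ was recorded. The target is $\phi=E(Y)$. We take $|Y|\le1$, which covers bounded outcomes after rescaling, and distribution functions through indicators.

Write $\tilde\pi(x,z)=P(R=1\mid x,z)$ for the propensity score and $q(z\mid x)$ for the instrument density. Let $\nu_x$ be the law of $\tilde\pi(x,Z)$ given $X=x$. All three are features of the fully observed variables. Let $U$ be an unmeasured variable of any dimension, and fix $1<\Gamma<\infty$.

**(IV.1) Exclusion restriction:** $Z$ is independent of $(Y,U)$ given $X$.

**(IV.2) Logistic separability with bounded hidden bias:** for some measurable functions $\lambda$ and $\eta$,
$$\operatorname{logit}P(R=1\mid X,Z,Y,U)=\lambda(X,Z)+\eta(X,Y,U),\qquad 0\le\eta\le\log\Gamma .$$

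We denote this model by $\mathcal M_\Gamma$. The function $\lambda$, the selection bias function $\eta$ and the law of $(X,Y,U)$ are otherwise unrestricted. Without $U$, this is the separable logistic model of Sun et al. (2018) with a bounded selection bias function. It contains the specifications used in their simulation and their application.

For rates of convergence we also use the following condition.

**(IV.3) Continuous relevance:** there are $0<a<b<1$ and $c_0>0$ such that $\nu_x(dp)\ge c_0\,dp$ on $[a,b]$ for all $x$.

Throughout,
$$A=\frac{\Gamma+1}{\Gamma-1},\qquad \rho=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1},\qquad \mathcal E_\Gamma=\{p\in\mathbb C:|p|+|1-p|<A\}.$$
The ellipse $\mathcal E_\Gamma$ has foci $0$ and $1$ and contains $[0,1]$. The empirical mean is $\mathbb P_n$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$.

## 3. Identification

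### 3.1 Models that survive recoding

In this subsection we omit covariates and let $Y$ and $Z$ be independent and finitely supported. A law is a pair consisting of $f(y)=P(Y=y)>0$ and $\pi(y,z)=P(R=1\mid y,z)\in(0,1)$. The distribution of $Z$ is unrestricted. A model is any collection of laws, whose supports may differ. It is *identified* if two members with the same observed probabilities $f(y)\pi(y,z)$ and a nonconstant $\tilde\pi$ always have the same $f$.

A model is *outcome collapsible* if it is closed under replacing $Y$ by any finitely supported $Y'$ that is independent of $(Z,R)$ given $Y$. This covers merging categories, misclassification, and discarding a component of $Y$.

A model is *instrument collapsible* if it is closed under replacing $\pi(y,z)$ by $\pi'(y,z')=\sum_zQ(z',z)\pi(y,z)$, for any stochastic matrix $Q$. This covers merging, misclassifying and dropping instrument levels.

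The relevant mechanisms turn out to be
$$\pi(y,z)=\tilde\pi(z)+\{1-\kappa\,\tilde\pi(z)\}\,\beta(y),\qquad E\{\beta(Y)\}=0,\quad\kappa\in\mathbb R.\tag{3.1}$$

**Result 3.1.**

*(a) In an identified, outcome collapsible model, every member with $Z\in\{0,1\}$ and $\tilde\pi(0)\ne\tilde\pi(1)$ satisfies (3.1). The constant $\kappa$ can be chosen to depend only on the model and on $(\tilde\pi(0),\tilde\pi(1))$.*

*(b) If the model is also instrument collapsible, every member with nonconstant $\tilde\pi$ satisfies (3.1). Two such members with $\beta\not\equiv0$ have the same $\kappa$ whenever their intervals $(\min\tilde\pi,\max\tilde\pi)$ intersect.*

*(c) Conversely, for each $\kappa$, the laws satisfying (3.1) form an identified model that is collapsible in both senses.*

**Example 1.** The value $\kappa=0$ gives additivity on the probability scale, as in Wang and Tchetgen Tchetgen (2018). The value $\kappa=1$ gives $1-\pi=(1-\tilde\pi)(1-\beta)$, the multiplicative model of Zhang et al. (2025).

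For a binary instrument, (3.1) places the points $(\pi(y,0),\pi(y,1))$ on a line. Under a separable logistic law with a relevant instrument, they lie on a strictly convex or strictly concave curve. If the selection bias function takes three distinct values, such a law therefore belongs to no identified, outcome collapsible model.

### 3.2 The logistic model with hidden bias

The model $\mathcal M_\Gamma$ is preserved by recoding the outcome, since the original outcome can be absorbed into $U$. Conversely, each of its members arises by discarding $U$ from a separable logistic law with outcome $(Y,U)$. It thus describes what remains of the bounded separable logistic assumption after recoding.

**Result 3.2.** *Suppose that (IV.1) and (IV.2) hold and $|Y|\le1$. For almost every $x$ there is a holomorphic function $g_x$ on $\mathcal E_\Gamma$, real on $[0,1]$, such that*
$$E(Y\mid R=1,x,z)=g_x\{\tilde\pi(x,z)\},\qquad E(Y\mid x)=g_x(1),\qquad \sup_{\mathcal E_\Gamma}|g_x|\le1 .$$
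*Moreover, $p\mapsto p\,g_x(p)$ is Lipschitz on $[0,1]$ with constant one.*

The argument of $g_x$ is the observable propensity score, so the unknown function $\lambda$ has been eliminated. The domain and the bound do not depend on the law of the hidden variable. The next example shows that the domain cannot be enlarged.

**Example 2.** Let $Y\in\{-1,1\}$, let $U$ be absent, and let $\eta=1(Y=1)\log\Gamma$. Call this submodel $\mathcal M^0_\Gamma$. With $\theta=E(Y\mid x)$ and $\xi=2\tilde\pi(x,z)-1$,
$$E(RY\mid x,z)=m(\xi,\theta):=\frac{A+\theta-D}{2},\qquad D=\{\xi^2+\theta^2-2A\xi\theta+A^2-1\}^{1/2}.\tag{3.2}$$
This is the formula of Plackett (1965) for a two-by-two table with given margins and odds ratio. As $\theta$ varies, the branch points of (3.2) sweep out all nonreal boundary points of $\mathcal E_\Gamma$. Hence Result 3.2 fails on every larger connected open set.

**Corollary 1.** *Let $\chi$ map $\mathcal E_\Gamma$ conformally onto the unit disc, with $\chi(1)=0$.*

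*(a) If $\nu_x$ has infinite support for almost every $x$, the law of $(X,Z,Y,R)$ is identified in $\bigcup_{\Gamma<\infty}\mathcal M_\Gamma$.*

*(b) If the support of $\nu_x$ contains distinct points $p_1,\dots,p_K$, two members of $\mathcal M_\Gamma$ with the same observed law have values of $E(Y\mid x)$ differing by at most $2\prod_k|\chi(p_k)|$.*

*(c) For every finite set of propensity values in $(0,1)$, there are two members of $\mathcal M_\Gamma$ without covariates that have those propensities, the same observed law and different means.*

The bound in (b) decreases geometrically in $K$. For instance, $\mathcal E_2$ contains the disc with centre $1/2$ and radius $\sqrt2$. The same argument on that disc shows that, when $\Gamma=2$, the response rates $0.7$, $0.8$ and $0.9$ confine a prevalence to an interval of length less than $0.003$. The exclusion restriction alone leaves an interval of length $0.1$.

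## 4. Estimation and Inference

By Result 3.2, estimating $\phi$ amounts to extrapolating $g_x$ to $p=1$ and averaging over $x$. The extrapolation can be done by weighting, so that $g_x$ never has to be estimated.

Let $T_j$ be the Chebyshev polynomials, and put
$$e_0(p)=1,\qquad e_j(p)=\frac{2\,T_j(2p-1)}{(\rho^{2j}+\rho^{-2j})^{1/2}}\quad(j\ge1),\qquad e=(e_0,e_1,\dots)^T .$$
For a probability measure $\nu$ on $(0,1)$ and $t>0$, define
$$\Sigma_\nu=\int e(p)e(p)^Tp\,\nu(dp),\qquad W_{t,\nu}(p)=e(p)^T(\Sigma_\nu+t^{-1}I)^{-1}e(1),$$
$$s_t^2(\nu)=e(1)^T(I+t\Sigma_\nu)^{-1}e(1).\tag{4.1}$$
The matrices act on square-summable sequences, and the entries of $e$ decay geometrically. The function $W_{t,\nu}$ gives the weights of a ridge regression on the propensity score among complete cases, evaluated at propensity one.

The rate is governed by the following number. Consider the function that is harmonic on $\mathcal E_\Gamma\setminus[a,b]$, equals one on $[a,b]$ and vanishes on $\partial\mathcal E_\Gamma$. Let $\omega=\omega(\Gamma)$ be its value at $p=1$. This is the harmonic measure of $[a,b]$ seen from $1$. By the maximum principle, $0<\omega<1$, and $\omega$ is strictly decreasing in $\Gamma$.

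**Lemma 1.** *Let $t\ge1$.*

*(a) If $\nu(dp)\ge c_0\,dp$ on $[a,b]$, then $s_t^2(\nu)\le Ct^{-\omega}$.*

*(b) If $\nu$ is supported in $[a,b]$, then $s_t^2(\nu)\ge ct^{-\omega}$.*

*The constants depend only on $a,b,c_0,\Gamma$. Furthermore,*
$$\omega\ge1-\frac{\operatorname{arccosh}\{1+2(1-b)/(b-a)\}}{\operatorname{arccosh}\{1+(A-1)/(b-a)\}}.\tag{4.2}$$

Thus $\omega\to1$ as $\Gamma\to1$ or $b\to1$. For $\Gamma=2$ and $[a,b]=[0.5,0.9]$, (4.2) gives $\omega>0.61$.

### 4.1 Weighted estimation with a known propensity score

**Proposition 1.** *Suppose that $\tilde\pi$ and $q$ are known, and let*
$$\hat\phi=\mathbb P_n\big[RY\,W_{n,\nu_X}\{\tilde\pi(X,Z)\}\big].$$
*For every $n$ and every law in $\mathcal M_\Gamma$,*
$$E(\hat\phi-\phi)^2\le E\{s_n^2(\nu_X)\}.$$
*Under (IV.3), the right side is at most $Cn^{-\omega}$.*

The first bound holds for discrete as well as continuous instruments. By Markov's inequality, the interval $\hat\phi\pm\alpha^{-1/2}\sup_xs_n(\nu_x)$ has coverage at least $1-\alpha$ at every sample size, whether or not $\phi$ is identified.

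### 4.2 Estimated propensity score and unknown $\Gamma$

Let $\hat\pi\in(0,1)$ and $\hat q$ estimate $\tilde\pi$ and $q$ from an independent sample, on which we condition. Neither estimate requires outcome data. Let $\hat\nu_x$ be the law of $\hat\pi(x,Z)$ under $\hat q(\cdot\mid x)$, and put
$$\epsilon^2=E\int\big\{(\tilde\pi/\hat\pi-1)^2+(q/\hat q-1)^2\big\}\,\hat q(z\mid X)\,dz .$$

**Proposition 2.** *Suppose that $\tilde\pi/\hat\pi$ and $q/\hat q$ are bounded by $C_0$. For every law in $\mathcal M_\Gamma$, the estimator $\hat\phi_t=\mathbb P_n[RY\,W_{t,\hat\nu_X}\{\hat\pi(X,Z)\}]$ satisfies*
$$E(\hat\phi_t-\phi)^2\le C\{1+t(n^{-1}+\epsilon^2)\}\,E\{s_t^2(\hat\nu_X)\},$$
*where $C$ depends only on $C_0$.*

Suppose in addition that $\hat\nu_x$ satisfies (IV.3). If $\epsilon=O_p(n^{-1/2})$, as with correct regular parametric models, then $t=n$ retains the rate $n^{-\omega/2}$. If only $\epsilon=O_p(\epsilon_n)$ with $\epsilon_n\to0$, then $t=(n^{-1}+\epsilon_n^2)^{-1}$ gives the rate $(n^{-1/2}+\epsilon_n)^\omega$.

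The sensitivity parameter is not needed for point estimation.

**Proposition 3.** *Suppose that $\tilde\pi$ and $q$ are known and satisfy (IV.3). There is an estimator, not depending on $\Gamma$, whose error under any law in $\mathcal M_\Gamma$ is $O_p(n^{-\omega(\Gamma')/2})$ for every $\Gamma'>\Gamma$.*

### 4.3 Minimax lower bounds

Fix a law for $X$ without atoms. Let $Z$ be independent of $X$, and let $\tilde\pi$ depend only on $Z$, with law $\nu$. For a model $\mathcal M$, define
$$\mathcal R_n(\mathcal M)=\inf_{\hat\phi}\sup E(\hat\phi-\phi)^2,$$
where the supremum is over members of $\mathcal M$ with this law of $(X,Z,R)$. Estimators may use knowledge of that law.

**Proposition 4.** *In this setting, for every $\nu$ on $(0,1)$ and every $n\ge2$,*
$$\frac{c\,s_n^2(\nu)}{(\log n)^8}\le\mathcal R_n(\mathcal M^0_\Gamma)\le\mathcal R_n(\mathcal M_\Gamma)\le s_n^2(\nu),$$
*where $c$ depends only on $\Gamma$. In particular, if $\nu$ is supported in $[a,b]$ and satisfies (IV.3), both minimax risks lie between $cn^{-\omega}(\log n)^{-8}$ and $Cn^{-\omega}$, for constants as in Lemma 1. If $\nu$ has finite support, both are bounded away from zero.*

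In $\mathcal M^0_\Gamma$ the outcome is binary, there is no hidden variable, and the selection bias function is known exactly. Giving up all three features therefore costs at most a logarithmic factor.

Under missingness at random, a known propensity score bounded away from zero gives the rate $n^{-1/2}$ without any smoothness. Proposition 4 determines what replaces this rate under logistic MNAR with an instrument. It does not conflict with the root-$n$ results of Sun et al. (2018), which assume a parametric model for $\lambda$ or for the complete-case outcome law.

The matching lower bound uses arbitrary dependence on the covariate. Hidden bias alone already rules out the parametric rate.

**Proposition 5.** *Suppose that there are no covariates and that the known propensity score takes values in $[a,b]\subset(0,1)$. There is $\omega'<1$ such that the minimax mean squared error over $\mathcal M_\Gamma$ is at least $cn^{-\omega'}$ for all large $n$.*

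## 5. Conclusion

For finitely supported variables, identification that survives recoding of outcome and instrument requires the form (3.1). The logistic model does not have that form. With bounded hidden bias and a continuous instrument, it still determines the mean, at a polynomial rate governed by the ellipse $\mathcal E_\Gamma$.

The upper bounds also apply to causal effects. If $R$ is a treatment satisfying (IV.1)–(IV.3), with both bounded potential outcomes included in $(Y,U)$, then $1-R$ satisfies the same conditions on $[1-b,1-a]$. Applying Proposition 1 to each arm estimates the average treatment effect at a polynomial rate.

Logistic separability given $U$ remains a substantive assumption, and our estimator is not doubly robust. We have not studied its numerical performance. We have also not determined the exact logarithmic factor in Proposition 4. Without covariates, Propositions 1 and 5 bracket the minimax exponent but do not determine it.

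## References

Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. *Econometrica* **85**, 1–28.

Chernozhukov, V., Fernández-Val, I. and Luo, S. (2018). Distribution regression with sample selection, with an application to wage decompositions in the UK. arXiv:1811.11603, revised version.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* **47**, 153–161.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

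McConway, K. J. (1981). Marginalization and linear opinion pools. *J. Amer. Statist. Assoc.* **76**, 410–414.

Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Plackett, R. L. (1965). A class of bivariate distributions. *J. Amer. Statist. Assoc.* **60**, 516–522.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statist. Sinica* **28**, 1965–1983. arXiv:1607.03197.

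Tchetgen Tchetgen, E. J. and Wirth, K. E. (2017). A general instrumental variable framework for regression analysis with outcome missing not at random. *Biometrics* **73**, 1123–1131.

Thale, J. S. (1956). Univalence of continued fractions and Stieltjes transforms. *Proc. Amer. Math. Soc.* **7**, 232–244.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**, 901–915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* **80**, 531–550.

Zhang, Y., Park, C., Liu, J., Lee, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.

# Supplemental Appendix

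## Proof of Result 3.1

Fix $p_0\ne p_1$. Call a pair $(\alpha,\gamma)$ *available* at $(p_0,p_1)$ if some member with a binary instrument has these propensities and, for some $v$ with $E\{v(Y)\}=0$,
$$E\{Rv(Y)\mid Z=i\}=\alpha+\gamma p_i,\qquad i=0,1 .$$
For small $|\delta|$, recode $Y$ as a binary $Y'$ with $P(Y'=1\mid Y)=1/2+\delta\{v(Y)-\gamma\}$. The recoded law is in the model, and
$$P(Y'=1,R=1\mid Z=i)=p_i/2+\delta\alpha,\qquad P(Y'=1)=1/2-\delta\gamma .$$
For two available pairs, identification therefore shows that $\delta\alpha=\delta'\alpha'$ implies $\delta\gamma=\delta'\gamma'$. Taking $\delta'=0$ shows that $\alpha=0$ implies $\gamma=0$. Taking $(\delta,\delta')$ proportional to $(\alpha',\alpha)$ gives $\alpha'\gamma=\alpha\gamma'$. Hence there is $\kappa=\kappa(p_0,p_1)$ such that
$$\gamma=-\kappa\alpha\quad\text{for all pairs available at }(p_0,p_1).\tag{S1}$$

*(a)* Take $v_y(Y)=1(Y=y)/f(y)-1$, for which $E\{Rv_y(Y)\mid z\}=\pi(y,z)-\tilde\pi(z)$. Then (S1) gives the first equation of (3.1). Averaging over $y$ gives $E\{\beta(Y)\}=0$, because $1-\kappa p_i$ cannot vanish for both $i$.

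*(b)* Fix a member with nonconstant $\tilde\pi$ and a value $y$. Consider the convex hull of the points $(\tilde\pi(z),\pi(y,z)-\tilde\pi(z))$ in the plane. By instrument collapsibility, the line through any two of its points with abscissae $p_0\neq p_1$ has an intercept and slope that are available at $(p_0,p_1)$. If the hull had an interior point, the available pairs at some $(p_0,p_1)$ would fill an open set, contradicting (S1).

The hull is therefore a nonvertical segment. Its intercept and slope are available at every $p_0\ne p_1$ in $[\min\tilde\pi,\max\tilde\pi]$. So (3.1) holds with $\kappa=\kappa(p_0,p_1)$ for every such pair. When $\beta\not\equiv0$, the law determines $\kappa$. Choosing $p_0,p_1$ in the intersection of two intervals proves the last assertion.

*(c)* Recoding the outcome replaces $\beta$ by $E\{\beta(Y)\mid Y'\}$. Recoding the instrument replaces $\tilde\pi$ by $Q\tilde\pi$. Both preserve (3.1). The observed probability $f(y)\pi(y,z)$ is affine in $\tilde\pi(z)$, with intercept $f\beta$ and slope $f(1-\kappa\beta)$. Thus $f$ equals the slope plus $\kappa$ times the intercept. ∎

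## Proof of Result 3.2

All expectations are conditional on $X=x$. Write $e^\eta=1-S+S\Gamma$ with $S\in[0,1]$. By (IV.1), the law of $(Y,S)$ does not depend on $z$. On the half-plane $\mathbb H=\{\operatorname{Re}\tau>0\}$, define
$$d_s(\tau)=1-s+s\tau,\qquad \pi_s(\tau)=\frac{(\tau-1)(1-s+s\Gamma)}{(\Gamma-1)\,d_s(\tau)},\qquad F(\tau)=E\{\pi_S(\tau)\}.$$
Since $|d_s|\ge\min(1,\operatorname{Re}\tau)$, the function $F$ is holomorphic on $\mathbb H$.

Substitution shows that $\operatorname{expit}(\lambda+\eta)=\pi_S(\tau_\lambda)$, where
$$\tau_\lambda=\frac{e^{-\lambda}+\Gamma}{e^{-\lambda}+1}\in(1,\Gamma).$$
Thus $\tilde\pi(x,z)=F(\tau_{\lambda(x,z)})$. Each $\pi_s$, and hence $F$, increases from $0$ to $1$ on $[1,\Gamma]$.

*Step 1: a bound that does not depend on the law of $S$.* We have $1-\pi_s=(\Gamma-\tau)/\{(\Gamma-1)d_s\}$. Hence, for $\tau\ne1,\Gamma$,
$$\frac{\tau+1}{\tau-1}\,\pi_s+\frac{\Gamma+\tau}{\Gamma-\tau}\,(1-\pi_s)=A+\frac{2}{\Gamma-1}\cdot\frac{(1-s)\tau+s\Gamma}{d_s}.$$
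Both $1/d_s$ and $\tau/d_s=\{(1-s)/\tau+s\}^{-1}$ have positive real part on $\mathbb H$. The right side therefore has real part at least $A$. Averaging over $S$ and applying the triangle inequality gives
$$|F(\tau)|+|1-F(\tau)|\ge A\min\left\{\Big|\frac{\tau-1}{\tau+1}\Big|,\ \Big|\frac{\tau-\Gamma}{\tau+\Gamma}\Big|\right\}.\tag{S2}$$
This holds trivially at $\tau=1$ and $\tau=\Gamma$ as well.

*Step 2: inversion of $F$ on the ellipse.* Fix $p\in\mathcal E_\Gamma$ and put $r=(|p|+|1-p|)/A<1$. By (S2), every solution of $F(\tau)=p$ in $\mathbb H$ lies in the set where the minimum in (S2) is at most $r$. This set is the union of two closed discs inside $\mathbb H$, and it does not depend on the law of $S$. Enclose it in a circle contained in $\mathbb H$.

For $0\le u\le1$, the function $F_u=(1-u)F+u\pi_0$ arises from a mixture of the law of $S$ with a point mass at zero. So $F_u-p$ has no zero in $\mathbb H$ on or outside the circle. By the argument principle, its number of zeros in $\mathbb H$, counted with multiplicity, does not depend on $u$.

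For $u=1$ the only zero is $1+(\Gamma-1)p$. It lies in $\mathbb H$, because $\operatorname{Re}p>(1-A)/2=-1/(\Gamma-1)$. Consequently $F(\tau)=p$ has exactly one solution $\tau(p)$ in $\mathbb H$, and that solution is simple. By the inverse function theorem and uniqueness, $\tau(p)$ is holomorphic on $\mathcal E_\Gamma$. It maps $[0,1]$ onto $[1,\Gamma]$.

*Step 3: the bound on $g_x$.* Put $k_s=(1-s+s\Gamma)/d_s\{\tau(p)\}$ and
$$g_x(p)=\frac{E(Yk_S)}{E(k_S)}.$$
Every $k_s$ is nonzero and has argument between $0$ and $-\arg\tau(p)$. These arguments form a sector of opening less than $\pi/2$. Therefore $E(k_S)\ne0$, and $g_x$ is holomorphic. The numbers $N_\pm=E\{(1\pm Y)k_S\}$ lie in the same closed sector, so $\operatorname{Re}(N_+\overline{N_-})\ge0$. It follows that
$$|g_x(p)|=\frac{|N_+-N_-|}{|N_++N_-|}\le1 .$$

At $p=1$ we have $\tau=\Gamma$ and $k_s=1$, so $g_x(1)=E(Y)$. For $p\in[0,1]$,
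$$p\,g_x(p)=E[Y\pi_S\{\tau(p)\}].$$
At $p=\tilde\pi(x,z)$ this equals $E(RY\mid x,z)$, which gives the stated complete-case mean. Since all the $\pi_s$ are increasing, for $p'<p$ we have
$$|p\,g_x(p)-p'g_x(p')|\le E[\pi_S\{\tau(p)\}-\pi_S\{\tau(p')\}]=p-p' .$$
This proves the Lipschitz bound. ∎

## Proofs of Example 2 and Corollary 1

**Proof of Example 2.** Given $(x,z)$, let $r=E\{(2R-1)Y\}$. The probabilities of $(2R-1,Y)=(i,j)$ are $(1+i\xi+j\theta+ijr)/4$. The odds ratio condition is
$$(1+r)^2-(\xi+\theta)^2=\Gamma\{(1-r)^2-(\xi-\theta)^2\},$$
which rearranges to $(r-A)^2=D^2$. Since $r\le1<A$, we get $r=A-D$. Then $E(RY\mid x,z)=(\theta+r)/2$ gives (3.2).

Put $B=(A^2-1)^{1/2}$. We have $D^2=(\xi-A\theta)^2+B^2(1-\theta^2)$. For $|\theta|<1$ this has simple zeros at $\xi=A\theta\pm iB(1-\theta^2)^{1/2}$. In the coordinate $\xi=2p-1$, these are exactly the nonreal points of $\partial\mathcal E_\Gamma$. Any larger connected open set contains one of them. ∎

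**Proof of Corollary 1.** Take two laws with the same observed distribution, and use the larger of their two values of $\Gamma$. Their functions $g_x$ and $g_x^*$ agree $\nu_x$-almost everywhere, and so on the support of $\nu_x$.

*(a)* An infinite support has an accumulation point in $[0,1]\subset\mathcal E_\Gamma$. Hence $g_x=g^*_x$, and in particular $g_x(1)=g_x^*(1)$. Applying this to $1(Y\le y)$ for rational $y$ identifies the law of $Y$ given $X$. The remaining part of the joint law is
$$P(Y\le y,R=0\mid x,z)=P(Y\le y\mid x)-P(Y\le y,R=1\mid x,z).$$

*(b)* The function $\tfrac12(g_x-g_x^*)\circ\chi^{-1}$ is bounded by one on the disc and vanishes at each $\chi(p_k)$. Its quotient by the Blaschke product with these zeros is also bounded by one. Evaluating at the origin gives the claim.

*(c)* Let $U=e^\eta$ be uniform on $K+1$ distinct points $u_0,\dots,u_K$ of $[1,\Gamma]$. Choose $\alpha_k=e^{-\lambda(k)}>0$ so that $E\{U/(U+\alpha_k)\}=p_k$, and put $\alpha_0=0$. The matrix with entries $u_i/(u_i+\alpha_k)$ is a rescaled Cauchy matrix, so it is nonsingular. There is therefore a function $v$ with $|v|\le1$ such that $E\{v(U)U/(U+\alpha_k)\}$ vanishes for $k\ge1$ but not for $k=0$. The two laws with $Y\in\{-1,1\}$ and $E(Y\mid U)=\pm v(U)$ have the required properties. ∎

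## Proof of Lemma 1

Let $\mathcal H$ be the Hilbert space of functions $g=\sum_j\gamma_je_j$ with real coefficients and norm $\|g\|^2=\sum_j\gamma_j^2$. On $[0,1]$ we have $|e_j|\le2\rho^{-j}$.

Under the substitution $2p-1=(v+v^{-1})/2$, the annulus $\rho^{-1}<|v|<\rho$ covers $\mathcal E_\Gamma$, and $T_j(2p-1)=(v^j+v^{-j})/2$. Parseval's identity on circles $|v|=r\uparrow\rho$ gives two facts. For a polynomial, $\|g\|^2$ is the average of $|g|^2$ over $|v|=\rho$. A function that is holomorphic on $\mathcal E_\Gamma$, real on $[0,1]$ and bounded by one has $\|g\|\le1$. In particular, $\|g_x\|\le1$.

By the definition of $W_{t,\nu}$, the function $G=W_{t,\nu}/t$ satisfies
$$g(1)=\langle G,g\rangle+t\int G\,g\,p\,d\nu\qquad(g\in\mathcal H).\tag{S3}$$
Taking $g=G$, and then using the Cauchy–Schwarz inequality, gives
$$s_t^2(\nu)=\|G\|^2+t\int G^2p\,d\nu=\max\Big\{g(1)^2:\|g\|^2+t\int g^2p\,d\nu\le1\Big\}.\tag{S4}$$

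*(a)* Let $\mu$ be harmonic measure for $\mathcal E_\Gamma\setminus[a,b]$ at the point $1$, so that $\mu([a,b])=\omega$. For a polynomial $g$, subharmonicity gives
$$\log|g(1)|\le\int\log|g|\,d\mu .$$
Harmonic measure increases with the domain (Ransford, 1995, Section 4.3). On $\partial\mathcal E_\Gamma$, the measure $\mu$ is therefore dominated by harmonic measure for the whole ellipse, which has a bounded density in $\arg v$. On $[a,b]$, it is dominated by harmonic measure for the complement of $[a,b]$. That measure has density at most $C\{(p-a)(b-p)\}^{-1/2}$, which belongs to $L^{4/3}$. Hölder's inequality yields
$$\int_{[a,b]}|g|^{1/2}d\mu\le C\|g\|_{L^2[a,b]}^{1/2},\qquad\int_{\partial\mathcal E_\Gamma}|g|^{1/2}d\mu\le C\|g\|^{1/2}.$$
Applying Jensen's inequality on each of the two boundary pieces, we obtain
$$|g(1)|\le C\,\|g\|_{L^2[a,b]}^{\omega}\,\|g\|^{1-\omega}.$$
This extends to $\mathcal H$ by density. The constraint in (S4) implies $\|g\|\le1$ and $\|g\|^2_{L^2[a,b]}\le1/(ac_0t)$, which proves (a).

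*(b)* Map $\mathcal E_\Gamma\setminus[a,b]$ conformally onto an annulus $1<|\Phi|<\ell$, with $[a,b]$ corresponding to the inner circle and $\Phi(1)>0$. This map is unique, so it commutes with complex conjugation. The function $1-\log|\Phi|/\log\ell$ is the harmonic function that defines $\omega$. Hence $\Phi(1)=\ell^{1-\omega}$.

Put $g=(\Phi^N+\Phi^{-N})/(2\ell^N)$. Its imaginary part tends to zero along $[a,b]$ and vanishes on the rest of the real diameter of the ellipse. By Schwarz reflection, $g$ is holomorphic on all of $\mathcal E_\Gamma$. It satisfies
$$|g|\le1\ \text{ on }\mathcal E_\Gamma,\qquad |g|\le\ell^{-N}\ \text{ on }[a,b],\qquad g(1)\ge\ell^{-N\omega}/2 .$$
Let $N$ be the smallest positive integer with $\ell^{2N}\ge t$. Then $g/\sqrt2$ is feasible in (S4), and (b) follows.

Finally, the function $J(p)=\operatorname{arccosh}\{(|p-a|+|p-b|)/(b-a)\}$ is harmonic off $[a,b]$ and vanishes on it. On $\partial\mathcal E_\Gamma$ we have $|p-a|+|p-b|\ge A-1+b-a$. There $J$ is at least the denominator $J_0$ of (4.2). The maximum principle gives $\omega\ge1-J(1)/J_0$, which is (4.2). ∎

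## Proofs of Propositions

**Proof of Proposition 1.** Write $G_x=W_{n,\nu_x}/n$. By Result 3.2 and (S3), one summand of $\hat\phi$ has conditional mean
$$n\int G_x\,g_x\,p\,d\nu_x=E(Y\mid x)-\langle G_x,g_x\rangle$$
given $X=x$. Since $\|g_x\|\le1$, the squared bias is at most $E\|G_X\|^2$. Since $(RY)^2\le R$, the variance of $\hat\phi$ is at most $nE\int G_X^2\,p\,d\nu_X$. By (S4), these two bounds sum to $E\{s_n^2(\nu_X)\}$. Lemma 1(a) gives the rate. ∎

**Proof of Proposition 2.** Write $W=W_{t,\hat\nu_x}$, $s=s_t(\hat\nu_x)$ and $m_x(p)=p\,g_x(p)$. By (S3) and (S4),
$$\Big|\int W(\hat\pi)\,m_x(\hat\pi)\,\hat q\,dz-g_x(1)\Big|\le s,\qquad\int W(\hat\pi)^2\,\hat\pi\,\hat q\,dz\le ts^2 .$$
The conditional mean of a summand is $\int W(\hat\pi)m_x(\tilde\pi)q\,dz$. The Lipschitz bound in Result 3.2 and $|m_x(p)|\le p$ give
$$|m_x(\tilde\pi)q-m_x(\hat\pi)\hat q|\le\hat\pi\hat q\,\{C_0|\tilde\pi/\hat\pi-1|+|q/\hat q-1|\}.$$
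By the Cauchy–Schwarz inequality, first in $z$ and then in $x$, the absolute bias is at most $(1+Ct^{1/2}\epsilon)(Es^2)^{1/2}$. The variance is at most
$$n^{-1}E\int W(\hat\pi)^2\,\tilde\pi q\,dz\le C_0^2\,(t/n)\,Es^2 .$$
Adding the squared bias and the variance gives the result. ∎

**Proof of Proposition 3.** We use a version of the method of Lepski (1990). Enumerate the rationals greater than one as $\Gamma_1,\Gamma_2,\dots$. Let $\hat\phi_j$ be the estimator of Proposition 1 for $\Gamma_j$, and let $r_j^2=C_jn^{-\omega(\Gamma_j)}$ be its risk bound. For $j\le n$, form the interval $I_j=\hat\phi_j\pm j\,r_j\log n$. Intersect these intervals in decreasing order of $\Gamma_j$, and report the midpoint of the last nonempty intersection.

By Markov's inequality, all intervals with $\Gamma_j\ge\Gamma$ contain $\phi$ with probability at least $1-2/(\log n)^2$. On that event the reported value lies in each of them. Fix $j$ with $\Gamma<\Gamma_j<\Gamma'$. For $n\ge j$, the error is then at most $2j\,r_j\log n=o(n^{-\omega(\Gamma')/2})$. ∎

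Proposition 4 rests on a converse to Result 3.2: signed mixtures of the curves (3.2) reproduce every polynomial in the unit ball of $\mathcal H$, at a cost that is polynomial in the degree.

**Lemma 2.** *Let $g$ be a real polynomial of degree at most $N$, where $N\ge1$, with $\|g\|\le1$. There is a signed measure $\sigma$ on $[-1,1]$, of total mass zero and total variation at most $CN^4$, such that*
$$\int m(2p-1,\theta)\,\sigma(d\theta)=p\,g(p),\qquad0\le p\le1 .$$
*The constant depends only on $\Gamma$.*

*Proof.* The function $D$ is positive and symmetric on $[-1,1]^2$. So $\partial_\xi\partial_\theta m$ is a smooth symmetric kernel, and it defines a self-adjoint operator $\mathcal K$ on $L^2[-1,1]$. We first diagonalize this operator.

Put $w_0=\frac12\log\Gamma$. With $B=(A^2-1)^{1/2}$, we have
$$B\cosh w_0=A,\qquad B\sinh w_0=1,\qquad A-B=\rho^{-1}.$$
For fixed $\xi$, substitute
$$\theta=(A-B\cosh w)\xi+B\sinh w,\qquad|w|\le w_0 .$$
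This runs from $-1$ to $1$. From $D^2=(\theta-A\xi)^2+B^2(1-\xi^2)$ we obtain
$$D=B(\cosh w-\xi\sinh w)=d\theta/dw .$$
Since $\partial_\theta m=\{1-(\theta-A\xi)/D\}/2$,
$$\int_{-1}^1h\,\partial_\theta m\,d\theta=\frac12\int_{-1}^1h\,d\theta+\frac B2\int_{-w_0}^{w_0}(\xi\cosh w-\sinh w)\,h\{(A-B\cosh w)\xi+B\sinh w\}\,dw .$$
Differentiating in $\xi$ shows that $\mathcal K$ maps a monic polynomial of degree $j$ to a polynomial of degree $j$ with leading coefficient
$$\Delta_j=\frac{(j+1)B}{2}\int_{-w_0}^{w_0}\cosh w\,(A-B\cosh w)^j\,dw .$$
The integrand is nonnegative, and $A-B\cosh w\ge\rho^{-1}(1-Cw^2)$. Restricting to $|w|\le c(j+1)^{-1/2}$ gives
$$\Delta_j\ge c\,(j+1)^{1/2}\rho^{-j}.$$
Because $\mathcal K$ is self-adjoint and preserves degrees, its eigenfunctions are the Legendre polynomials $L_j$, which we normalize by $L_j(1)=1$. Thus $\mathcal KL_j=\Delta_jL_j$.

Now write $M(\xi)=p\,g(p)$ with $p=(1+\xi)/2$. Expand $g$ in the $e_k$ and use $|T_k'|\le k^2$. This expresses $M'$ as a sum over $k\le N$ of polynomials of degree at most $k$, the $k$th being bounded by $CN^2\rho^{-k}$. Only the terms with $k\ge j$ contribute to the Legendre coefficient $b_j=(j+\frac12)\int M'L_j$. Since $\int|L_j|\le C(j+1)^{-1/2}$,
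$$|b_j|\le CN^2(j+1)^{1/2}\rho^{-j}.$$
Hence $h=\sum_{j\le N}b_jL_j/\Delta_j$ satisfies $\mathcal Kh=M'$ and $\sup|h|\le CN^3$.

Both $M$ and $m(\cdot,\theta)$ vanish at $\xi=-1$, so $M=\int h\,\partial_\theta m\,d\theta$. Integration by parts gives the required identity with
$$\sigma=h(1)\delta_1-h(-1)\delta_{-1}-h'(\theta)\,d\theta .$$
This measure has total mass zero. Since $h$ has at most $N$ monotone pieces, its total variation is at most $(2N+2)\sup|h|\le CN^4$. ∎

We use the following two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws satisfy $\chi^2(P_+,P_-)\le C_1/n$, then any estimator based on $n$ observations has
$$\max_\pm E_\pm(\hat\phi-\phi_\pm)^2\ge c\,(\phi_+-\phi_-)^2\tag{S5}$$
for any numbers $\phi_\pm$, where $c$ depends only on $C_1$.

**Proof of Proposition 4.** The upper bound is Proposition 1, and $\mathcal M_\Gamma^0\subset\mathcal M_\Gamma$. We prove the lower bound in three steps.

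*Step 1: a nearly extremal polynomial.* Write $s_n=s_n(\nu)$. Let $g$ attain the maximum in (S4) at $t=n$, with $g(1)=s_n$. Constant functions show that $s_n\ge(1+n)^{-1/2}$. Truncate $g$ at degree $N=\lceil C\log n\rceil$, where $C$ is large enough that the truncation error on $[0,1]$ is at most $\frac12(1+n)^{-1/2}$. The resulting polynomial $g_N$ satisfies
$$\|g_N\|\le1,\qquad g_N(1)\ge s_n/2,\qquad n\int g_N^2\,p\,d\nu\le4 .$$

*Step 2: two averaged laws.* Take $\sigma$ from Lemma 2 for $g_N$. Let $\Lambda=CN^4\ge1$ bound its total variation $\|\sigma\|$. Define probability measures on $[-1,1]$ by
$$\Pi_\pm=\frac{|\sigma|\pm\sigma}{2\Lambda}+\Big(1-\frac{\|\sigma\|}{2\Lambda}\Big)\frac{\delta_1+\delta_{-1}}2 .$$
For each $\theta\in[-1,1]$ and $p\in(0,1)$, a unique $\lambda$ gives propensity $p$ in $\mathcal M_\Gamma^0$ when $E(Y\mid x)=\theta$. Let $P_\pm$ be the law of one observation averaged over $\theta\sim\Pi_\pm$, and let $\phi_\pm=\int\theta\,d\Pi_\pm$.

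Under both averaged laws, given propensity $p$, the event $R=0$ has probability $1-p$. Each of the events $\{R=1,Y=1\}$ and $\{R=1,Y=-1\}$ has probability at least $p/4$, and this probability differs between the two laws by $p|g_N(p)|/(2\Lambda)$. Therefore
$$\chi^2(P_+,P_-)\le\frac{2}{\Lambda^2}\int g_N^2\,p\,d\nu\le\frac8n .$$
Since $m(1,\theta)=\theta$, we also have
$$\phi_+-\phi_-=g_N(1)/\Lambda\ge s_n/(2\Lambda).$$

*Step 3: realization within the model.* Partition the covariate space into $k$ sets of equal probability. On each set let $E(Y\mid X)$ be constant, with the $k$ constants drawn independently from $\Pi_\pm$. Every realization belongs to $\mathcal M_\Gamma^0$ and has the prescribed law of $(X,Z,R)$.

Outside an event of probability at most $n^2/k$, the sampled covariates fall in distinct sets. The prior mixture of the sample laws is therefore within $n^2/k$ of $P_\pm^n$ in total variation. Under the prior, $\phi$ has mean $\phi_\pm$ and variance at most $1/k$.

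We may restrict estimators to $[-1,1]$. Letting $k\to\infty$ shows that the maximal risk of any estimator is at least the left side of (S5). This is at least $cs_n^2/\Lambda^2$, which proves the general lower bound. Lemma 1 gives the stated rate.

If $\nu$ is supported on $p_1,\dots,p_K$, replace $g_N$ by a fixed nonzero multiple of $\prod_k(p-p_k)$ with norm at most one. Then $P_+=P_-$, while $\phi_+-\phi_-$ is nonzero and does not depend on $n$. ∎

**Proof of Proposition 5.** Let $U=e^\eta$ be uniform on $[1,\Gamma]$. Choose $\alpha(z)=e^{-\lambda(z)}$ to give the prescribed propensities. Because $b<1$, we have $\alpha(z)\ge\alpha_0>0$. The rescaled Legendre polynomial
$$\tilde L_N(u)=\frac1{N!\,(\Gamma-1)^N}\frac{d^N}{du^N}\{(u-1)(\Gamma-u)\}^N$$
is bounded by one on $[1,\Gamma]$. Integration by parts gives
$$I_N(\alpha):=E\frac{\tilde L_N(U)}{U+\alpha}=E\frac{\{(U-1)(\Gamma-U)\}^N}{(\Gamma-1)^N(U+\alpha)^{N+1}} .$$
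It follows that $I_N(0)\ge c^{N+1}$ and $0<I_N\{\alpha(z)\}\le r^NI_N(0)$, where $r=\Gamma/(\Gamma+\alpha_0)<1$.

Take $N=\lfloor\delta\log n\rfloor$, with $\delta>0$ so small that $\epsilon_n=n^{-1/2}r^{-N}/I_N(0)\le1/2$ for large $n$. Consider the two laws with $Y\in\{-1,1\}$ and
$$E(Y\mid U)=\pm\epsilon_n\tilde L_N(U)/U .$$
Their means are $\pm n^{-1/2}r^{-N}$, whereas $|E(RY\mid z)|=\epsilon_nI_N\{\alpha(z)\}\le n^{-1/2}$. Given $z$, each of the two complete-case outcomes has probability at least $a/4$. The $\chi^2$ divergence between the observed laws is therefore at most $C/n$. By (S5), the minimax risk is at least $cn^{-1}r^{-2N}\ge cn^{-\omega'}$, where $\omega'=1-2\delta\log(1/r)<1$. ∎
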